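# How Far Can Active Learning Push the Accuracy–Group Robustness Frontier? A Sharp Bound under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2023) use active learning to collect one dataset that improves the trade-off between average and worst-group accuracy at many trade-off levels at once. We determine how much this can achieve when the data follow a Gaussian process prior and errors are averaged over the prior. Suppose first that the groups are the two classes, and that a query reveals a Gaussian score whose sign is the label. For every continuous kernel and input distribution on a compact space, an adaptive sampler with $n$ queries can match an information-optimal non-adaptive design with $q$ queries on at most an $n/q$ fraction of the decision thresholds, under an explicit measure. For constant prior mean and variance and large $q$, the saving on an arc of the frontier is therefore at most $1/(\Delta_{acc}+2\gamma\Delta_{rob})$. Here $\Delta_{acc}$ and $\Delta_{rob}$ are the arc's extents along the two axes, and $\gamma$ is the tail prevalence. The bound is attained for periodic Matérn priors. For these priors we also find the label complexity of an arc, with its leading constant, allowing binary feedback and attribute × label groups whose worst members are positive groups.

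## 1 Introduction

A classifier trained on imbalanced data can be accurate on average and poor on a small group. Reweighting trades one kind of accuracy for the other, while better data can improve both. Liu et al. (2023) pursue the second route with Introspective Self-play (ISP), which helps an active learner find underrepresented examples.

**Accuracy–Group Robustness Frontier:** Let $R$ be the average error and $R_g$ the error on group $g$. The frontier of a sampling procedure is
$$\mathcal R(c)=\inf\{R(h):\ \max_g R_g(h)\le c\},$$
where $h$ ranges over randomized classifiers computed from the collected data. The classifier may change with $c$, but the data are collected once.

**Goal:** We ask: *how many labels can any sampler save if it must serve a whole arc of the frontier?*

**Challenges with Label-dependent Groups:** Theorem 1 of Liu et al. finds the best group allocation $\alpha$ at one trade-off level. It assumes that group errors depend on $\alpha$ through terms $c_g(\alpha_gn)^{-p}$. In that model, serving all levels is cheap. The average of the two endpoint allocations gives each group at least half of what either gives it, so its allocation-dependent risk is within $2^p$ of optimal at every level.

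In both of their experiments, however, the groups are defined using the label. Moving along the frontier then moves the decision threshold, and different thresholds need labels at different inputs. We show that the levels compete for the budget, and we compute the resulting cost.

**Contributions:** All results assume a Gaussian process (GP) prior and concern prior-averaged errors.

- **A bound for every kernel.** Under score feedback we prove a finite-sample inequality, with constant one, on the set of thresholds at which adaptive sampling can match a non-adaptive benchmark (Theorem 1). For class groups and constant prior mean and variance, it caps the asymptotic saving at $1/(\Delta_{acc}+2\gamma\Delta_{rob})$ (Corollary 1).
- **Exact label complexity.** For periodic Matérn priors, under score or binary feedback, we find the leading constant of the label complexity of an arc on which positive groups are the worst (Theorem 2).
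- **Sharpness and separation.** For these priors the cap is attained. Moreover, no sampler is within a constant factor of optimal at all levels of such an arc, in contrast with the factor $2^p$ above (Corollary 2).

The closest result we know, by Cheshire and Clémençon (2026), determines the cost of learning a whole ROC curve up to logarithms, in a frequentist model. Appendix A discusses this and other earlier work.

**Notation and Problem Setup.** An input $x\sim P$ lies in a compact metric space and has an attribute $a(x)$ from a finite set. The latent function is $f\sim\mathrm{GP}(m,K)$, with $m$ bounded, $K$ continuous and $K(x,x)>0$. The label satisfies $\Pr(y=1\mid x,f)=\eta(x)=\sigma(f(x))$, and the groups are the pairs $(a,y)$. A query at $x$ returns a conditionally independent response $z$ of one of two kinds.

- *Score feedback:* $z=f(x)+N(0,1)$ and $y=1\{z>0\}$, so $\sigma$ is the normal CDF $\Phi$. This models labels obtained by thresholding an income or a toxicity rating.
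- *Binary feedback:* $z=y$, and $\sigma$ is the logistic function.

A *sampler* chooses queries $x_1,\dots,x_N$ anywhere. It may adapt, randomize and stop adaptively, with $N$ bounded. Its *cost* is $n=E N$. The group of a queried point is a function of $(x,z)$, so ISP with any acquisition signal is a sampler.

All errors, including $R_g(h)=\Pr(h(x)\ne y\mid g)$, refer to the joint law of $f$, the data and a test example. Write $\hat\eta(x)$ for the posterior mean of $\eta(x)$. Write $\varphi_v$ for the $N(0,v)$ density, and $\varphi=\varphi_1$.

For a threshold $\theta$, put $t=\sigma(\theta)$. Charge $1-t$ for a false negative and $t$ for a false positive. Thresholding $\hat\eta$ at $t$ minimizes the expected charge, and the minimum is
$$L(\theta)=E\,\ell_t(\hat\eta(x)),\qquad \ell_t(s)=\min\{(1-t)s,\ t(1-s)\}.$$

## 2 Method

This section uses score feedback. We express $L(\theta)$ as an integral over variance levels, and then bound how many of those levels a budget can remove.

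### 2.1 Decomposing the Risk by Variance Level

A *design* is a finite measure $\mu$ on inputs. Take a continuous feature map with $K(x,x')=\langle\psi(x),\psi(x')\rangle$, and define
$$k_\mu(x,x')=\Big\langle\psi(x),\Big(I+\int\psi\otimes\psi\,d\mu\Big)^{-1}\psi(x')\Big\rangle,\qquad v_\mu(x)=1+k_\mu(x,x).$$
For a sampler, with $\mu=\sum_i\delta_{x_i}$, these are the posterior covariance and the predictive variance of the score. A general fixed $\mu$ means observing $f$ in Gaussian white noise with precision measure $\mu$, as is usual in optimal design.

Let $W(x)=1+K(x,x)$. For $0<u<W(x)$, define the probability density
$$\rho_{x,u}(\theta)=\sqrt u\,\varphi_{W(x)-u}\big(\theta\sqrt u-m(x)\big).$$
It is the density of $\Phi^{-1}(\hat\eta(x))$ under any fixed design with $v_\mu(x)=u$.

**Proposition 1 (Risk decomposition).** *For every sampler with score feedback there are functions $\tilde\rho_{x,u}$ with the following properties.*

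(I) ***(Representation)*** *For every $\theta$,*
$$L(\theta)=\frac{\varphi(\theta)}2\,E_x\int_0^{W(x)}\tilde\rho_{x,u}(\theta)\,\frac{du}u .$$

(II) ***(Conservation)*** *We have $0\le\tilde\rho_{x,u}\le\rho_{x,u}$ and*
$$\int(\rho_{x,u}-\tilde\rho_{x,u})\,d\theta=\Pr(v_\mu(x)\le u).$$

*For a fixed design $\xi$, (I) holds with $\tilde\rho_{x,u}=\rho_{x,u}1\{u<v_\xi(x)\}$.*

The proof is in Appendix B. Adaptivity lets the sampler choose the thresholds at which mass is removed from $\rho_{x,u}$. The amount removed depends only on how often it drives the variance down to $u$.

### 2.2 Comparing with a Label-blind Design

Our benchmark $\xi=\xi_q$ minimizes $E_x\log v_\xi(x)$ among designs of mass $q$. It maximizes the average information about a test score, in the manner of MacKay (1992). It may oversample rare regions of the input space, but it is chosen without seeing any response. Let $L_\xi$ be its risk, and set
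$$\beta(x)=\frac{\int k_\xi(x,x')^2\,d\xi(x')}{v_\xi(x)},\qquad \bar\beta=E_x\beta(x),$$
$$\nu_q(d\theta)=\frac1{\bar\beta}\,E_x\int_{v_\xi(x)}^{v_\xi(x)e^{\beta(x)}}\rho_{x,u}(\theta)\,\frac{du}u\,d\theta .$$
Then $\nu_q$ is a probability measure on thresholds, and it does not depend on the sampler.

**Theorem 1 (Budget inequality).** *Under score feedback, take any $q>0$ and any sampler of cost $n$. Let $A=\{\theta:L(\theta)\le L_\xi(\theta)\}$. Then*
$$\nu_q(A)+\frac2{\bar\beta}\int_A\frac{L_\xi(\theta)-L(\theta)}{\varphi(\theta)}\,d\theta\ \le\ \frac nq .$$

A tenfold saving is thus possible on at most a tenth of the thresholds, measured by $\nu_q$. At equal budgets, a sampler that beats $\xi$ at one threshold must lose at another.

To read this on the frontier, suppose that the groups are the two classes, and let $\gamma=\Pr(y=1)$. Let $h_\theta$ threshold the benchmark's $\hat\eta$ at $\Phi(\theta)$. An *arc* is an interval $[\theta_1,\theta_2]\subset(-\infty,0]$ on which $R_1(h_\theta)\ge R_0(h_\theta)$. Its extents are
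$$\Delta_{acc}=R(h_{\theta_1})-R(h_{\theta_2}),\qquad \Delta_{rob}=R_1(h_{\theta_2})-R_1(h_{\theta_1}).$$
A sampler *matches* the arc if, for each $\theta$ in it, its data yield a classifier at least as good as $h_\theta$ in both average and worst-group error.

**Corollary 1 (Saving on an arc).** *Under score feedback with class groups, matching an arc requires $n\ge q\,\nu_q([\theta_1,\theta_2])$. If $m(x)$ and $K(x,x)$ are constant, then as $q\to\infty$, uniformly over arcs and samplers,*
$$n\ \ge\ \big(\Delta_{acc}+2\gamma\Delta_{rob}-o(1)\big)\,q .$$

Both proofs are in Appendix C. The quantity $\Delta_{acc}+2\gamma\Delta_{rob}$ is the fraction of the population whose predicted label changes along the arc. For example, let $\gamma=0.2$, and take an arc that trades 10 points of average accuracy for 37.5 points of worst-group accuracy. The asymptotic saving on it is at most fourfold.

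## 3 Theoretical Analysis: The Exact Cost of an Arc

We now allow several attributes and either kind of feedback. Let $\Lambda(v)$ and $I(v)=\Lambda'(v)$ be the mean and variance of $z$ given $f(x)=v$. Thus $\Lambda(v)=v$ for scores, and $\Lambda=\sigma$ for binary feedback.

**Definition 1 (Matérn model).** Attribute $a$ has probability $\pi_a>0$, and its inputs are uniform on its own copy of the torus $\mathbb T^d$. The restrictions of $f$ to these copies are independent. They have constant means $m_a$ and covariances $\sum_{j\in\mathbb Z^d}\lambda_{a,j}e^{2\pi i j\cdot(x-x')}$, where
$$\lambda_{a,j}=\lambda_{a,-j}>0,\qquad \lambda_{a,j}\sim C_a|j|^{-2r-d},\qquad r,C_a>0.$$
Let $\rho_a$ be the density of $f(x)$ given $a$, and put
$$\gamma_a=\Pr(y=1\mid a),\qquad p=\frac{2r}{2r+d},\qquad \Gamma_a=\int_{\mathbb R^d}\frac{d\zeta}{1+|\zeta|^{2r+d}/C_a}.$$

**Definition 2 (Regular arc and gap).** Let $\theta_a(c)$ be the largest $\theta\le0$ with $\Pr(f(x)\le\theta\mid a,y=1)\le c$. Let $\mathcal B(c)=\{a:\theta_a(c)<0\}$. A compact interval $\mathcal C\subset(0,1)$ of positive length is a *regular arc* if, for every $c\in\mathcal C$,
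$$\mathcal B(c)\neq\emptyset\qquad\text{and}\qquad \Pr(f(x)>\theta_a(c)\mid a,y=0)<c\ \text{ for all }a.$$
The *gap* of a sampler is $G(c)=\mathcal R(c)-\mathcal R^*(c)$, where $\mathcal R^*$ is the frontier of an oracle that knows $f$.

If all $m_a<0$, every compact interval of positive length strictly between the two ends of the oracle frontier is regular (Appendix D.1). With $\theta=\theta_a(c)$, define
$$u_a(c)=\frac{\pi_a\Gamma_a\,\rho_a(\theta)\,\sigma'(\theta)}{2\,\sigma(\theta)\,I(\theta)^p},\qquad w_a(c)=\frac{\gamma_a}{\sigma(\theta)},\qquad H(c)=\sum_{a\in\mathcal B(c)}u_a^{\frac1{p+1}}w_a^{\frac p{p+1}} .$$

**Theorem 2 (Label complexity of an arc).** *In the Matérn model with either feedback, fix a regular arc $\mathcal C$ and a continuous $\varepsilon:\mathcal C\to(0,\infty)$. Let $n^*(\delta)$ be the infimal cost of a sampler with $G\le\delta\varepsilon$ on $\mathcal C$. Then*
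$$\lim_{\delta\to0}\ \delta^{1/p}\,n^*(\delta)=\int_{\mathcal C}H(c)^{1+1/p}\,\varepsilon(c)^{-1/p}\,dc .$$
*Two rounds of sampling suffice to approach this limit.*

The proof is in Appendix D. The sampler first locates the level sets of $f$ with a small pilot. For $a\in\mathcal B(c)$, it then queries the inputs with $f(x)\approx\theta_a(c)$ at density $\delta^{-1/p}Q_a(c)$, where
$$Q_a=(H/\varepsilon)^{1/p}\,(u_a/w_a)^{1/(p+1)}. \tag{1}$$
The exponent $1/(p+1)$ is the one found by Rolf et al. (2021) and Liu et al. (2023). Here the scaling law is derived, and labels are allocated over pairs of an attribute and a threshold. The new factor $w_a$ is the rate at which the threshold sweeps through attribute $a$ as $c$ changes.

## 4 Consequences

**Corollary 2.** *Consider the Matérn model and a regular arc $\mathcal C$. In (I) and (II) there is one attribute, and $S=\Delta_{acc}+2\gamma\Delta_{rob}$ is computed on the oracle frontier over $\mathcal C$.*

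(I) ***(Sharpness)*** *Under score feedback, $\xi_q$ can be taken uniform. The infimal cost of matching its frontier on $\mathcal C$ is $(S+o(1))q$.*

(II) ***(Binary labels)*** *Under binary feedback, matching on $\mathcal C$ the frontier of the regular grid of $q$ queries costs at least $(S-o(1))q$.*

(III) ***(No sampler serves all levels)*** *For any number of attributes and either feedback, with infima over samplers of cost at most $n$,*
$$n^p\inf\ \sup_{c\in\mathcal C}G(c)\to\Big(\int_{\mathcal C}H^{1+1/p}\Big)^p>0,\qquad n^p\sup_{c\in\mathcal C}\ \inf G(c)\to0 .$$

The proof is in Appendix E. By (I), the constant one in Theorem 1 cannot be improved.

The results also bear on the choice of sampling signal. Among samplers of cost $O(\delta^{-1/p})$, the lower bound in Theorem 2 counts only queries whose latent value lies in the swept range of thresholds. An asymptotically optimal sampler therefore spends a vanishing share of its budget where $\eta(x)>1/2$. When the tail is the positive class, these are the inputs that a perfect introspection head ranks highest.

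## 5 Conclusion

Under GP priors with score feedback, adaptive sampling can improve on the label-blind benchmark at some thresholds only by giving up others. In the Matérn model the costs of the trade-off levels add, so the cost of an arc is an integral along it.

**Future Directions.** Our comparisons use a correct prior, prior-averaged errors and an optimal final learner. They do not contradict the experiments of Liu et al., which use a fixed neural learner and other baselines. Our upper bounds use an expected budget and freely placed queries. The constants for hard budgets and finite pools remain open here, as does a finite-sample analogue of Theorem 1 for binary feedback.

## A Related Work

**Allocation across groups.** Rolf et al. (2021) and Liu et al. (2023) optimize group sizes under assumed scaling laws. Fallah et al. (2025) derive allocations and frontier-wide guarantees in linear models. These works choose how many examples to draw from each group. Our lower bounds cover adaptive choices of individual inputs.

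**Active learning at one threshold or many.** Adaptivity can improve rates at a single threshold (Castro and Nowak, 2008; Minsker, 2012; Locatelli et al., 2017; Ndjia Njike and Siebert, 2023). It does not improve the minimax rate for estimating a whole Hölder function (Castro et al., 2005). These results anticipate the qualitative contrast in Corollary 2(III). Cheshire and Clémençon (2026) give instance-dependent bounds for ROC curves in sup norm, matching up to logarithms. Bounds of that precision cannot identify the saving on an arc, which is a constant factor.

Fu and Ning (2026) show large gains over random sampling in imbalanced logistic regression. They study parameter estimation as the prevalence vanishes, whereas our prevalences are fixed.

**Gaussian priors.** Adaptivity is known to help little for linear problems under Gaussian priors (Plaskota, 1996). Proper losses are averages of $L(\theta)$ over thresholds (Schervish, 1989). Theorem 1 controls the entire function $L$, rather than one such average. Bect et al. (2019) use supermartingales to prove consistency of sequential GP designs.

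**Techniques.** Proposition 1 is inspired by the potential-theoretic treatment of Root's embedding (Rost, 1976). The optimality condition in Appendix C is an equivalence-theorem argument (Kiefer and Wolfowitz, 1960). Appendix D uses the van Trees argument (Gill and Levit, 1995), equivalent kernels (Silverman, 1984), and the frequency splitting familiar from paralinearization.

## B Proof of Proposition 1

**An identity for one Gaussian posterior.** For $M\in\mathbb R$, $v>0$ and $t=\Phi(\theta)$, we claim that
$$\ell_t\big(\Phi(M/\sqrt v)\big)=\frac{\varphi(\theta)}2\int_0^v\varphi_{v-u}(\theta\sqrt u-M)\,\frac{du}{\sqrt u}. \tag{2}$$
Let $B$ be a Brownian motion started at $M$, and put $P_u=\Phi(B_{v-u}/\sqrt u)$. As $u$ decreases from $v$ to $0$, this is a bounded martingale ending in $\{0,1\}$. For $\Psi\in C^2[0,1]$,
$$\int_0^1\ell_t(P_v)\Psi''(t)\,dt=E\Psi(P_0)-\Psi(P_v)=\frac12\int_0^vE\big[\Psi''(P_u)\,\varphi(B_{v-u}/\sqrt u)^2\big]\frac{du}u .$$
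The first equality is Taylor's formula and the second is Itô's.

The variable $B_{v-u}/\sqrt u$ has density $\sqrt u\,\varphi_{v-u}(\theta\sqrt u-M)$, and $dt=\varphi(\theta)d\theta$. This gives (2) for almost every $\theta$. Both sides are continuous in $\theta$, since the integrand is at most $(u(v-u))^{-1/2}$. Hence (2) holds everywhere.

**Part (I).** Fix $x$. Let $M_i$ and $v_i$ be the posterior mean and predictive variance after $i$ queries, frozen after stopping. Adaptive selection does not change the likelihood, so $\hat\eta(x)=\Phi(M_N/\sqrt{v_N})$. Define
$$X_i=1\{v_i>u\}\,\sqrt u\,\varphi_{v_i-u}(\theta\sqrt u-M_i),\qquad \tilde\rho_{x,u}(\theta)=EX_N .$$
Taking expectations in (2) proves (I).

**Part (II).** Condition on the past and on the $i$th query location. Then $v_i$ is determined, and $M_i\sim N(M_{i-1},v_{i-1}-v_i)$. By Gaussian convolution, the conditional mean of $X_i$ is $1\{v_i>u\}X_{i-1}$. Thus $EX_N\le X_0=\rho_{x,u}(\theta)$. Also $\int X_N\,d\theta=1\{v_N>u\}$, which proves (II).

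For a fixed design the posterior mean has law $N(m(x),W(x)-v_\xi(x))$. One convolution gives the last assertion. ∎

## C Proofs of Theorem 1 and Corollary 1

### C.1 Proof of Theorem 1

**Preliminaries.** The benchmark exists because measures of mass $q$ form a weakly compact set on which the objective is continuous.

Put $A_\mu=I+\int\psi\otimes\psi\,d\mu$. The reciprocal of $k_\mu(x,x)$ equals
$$\min\{\langle w,A_\mu w\rangle:\langle w,\psi(x)\rangle=1\},$$
so it is concave in $\mu$. Applying the increasing concave map $s\mapsto s/(1+s)$ shows that $1/v_\mu(x)$ is concave. Hence $\log v_\mu(x)$ is convex in $\mu$.

**What a budget can buy.** The derivative of $\log v_\mu(x)$ at $\xi$ in the direction $\mu-\xi$ is $\beta(x)-\int k_\xi(x,x')^2d\mu(x')/v_\xi(x)$. With $U=v_\xi e^\beta$, convexity gives
$$\big(\log U(x)-\log v_\mu(x)\big)_+\le\int\frac{k_\xi(x,x')^2}{v_\xi(x)}\,d\mu(x'). \tag{3}$$
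Taking $\mu=0$ shows that $U\le W$.

Optimality of $\xi$ in the direction $q\delta_{x'}-\xi$ gives
$$E_x\frac{k_\xi(x,x')^2}{v_\xi(x)}\le\frac{\bar\beta}q\qquad\text{for every }x'.$$
The left side is positive for $x'\in\operatorname{supp}P$, so $\bar\beta>0$. Inequality (3) holds for each realization of the sampler's design. Averaging it gives
$$E\big(\log U(x)-\log v_\mu(x)\big)_+\le\bar\beta\,n/q. \tag{4}$$

**Combining the two bounds.** Let $D(\theta)$ be the density of $\bar\beta\nu_q$. By Proposition 1,
$$D+\frac2\varphi(L_\xi-L)=E_x\int_0^U\rho_{x,u}\frac{du}u-E_x\int_0^W\tilde\rho_{x,u}\frac{du}u\ \le\ E_x\int_0^U(\rho_{x,u}-\tilde\rho_{x,u})\frac{du}u .$$
The last expression is nonnegative for every $\theta$. Its integral over all $\theta$ is
$$E_x\int_0^U\Pr(v_\mu(x)\le u)\,\frac{du}u=E(\log U-\log v_\mu)_+ .$$
Integrate the inequality over $A$, apply (4), and divide by $\bar\beta$. ∎

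### C.2 Proof of Corollary 1

The expected charge of a classifier at threshold $t$ is
$$t\,R(h)+(1-2t)\,\gamma\,R_1(h). \tag{5}$$
On an arc we have $t\le1/2$, and the worst-group error of $h_\theta$ is $R_1(h_\theta)$. Matching therefore implies $L\le L_\xi$ on the arc. Theorem 1 gives the first claim.

Lowering the threshold from $\theta_2$ to $\theta_1$ removes false negatives of mass $\gamma\Delta_{rob}$. It adds false positives of mass $\Delta_{acc}+\gamma\Delta_{rob}$. Under the benchmark, then,
$$\Pr\big(\theta_1<\Phi^{-1}(\hat\eta(x))\le\theta_2\big)=\Delta_{acc}+2\gamma\Delta_{rob}. \tag{6}$$

Since $A_\mu\succeq I$, the functions $\sqrt{k_\mu(x,x)}$ are 1-Lipschitz in $\psi(x)$. Also $k_\mu(x,x)\le1/\mu(\{x\})$. Spreading mass over fine finite nets shows that $E_x\log v_{\xi_q}(x)\to0$. Equicontinuity and compactness then give $k_{\xi_q}(x,x)\to0$ uniformly on $\operatorname{supp}P$.

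Moreover,
$$\beta(x)\le\langle\psi(x),A_\xi^{-1}(A_\xi-I)A_\xi^{-1}\psi(x)\rangle\le k_\xi(x,x).$$
So $v_\xi$ and $U$ tend to $1$ uniformly on the support. With constant prior mean and variance, both $\nu_q$ and the law in (6) converge in total variation to $N(m,K(x,x))$. This proves the second claim. ∎

## D Proof of Theorem 2

### D.1 From the Frontier to Thresholds

Let $L_a$ and $L_a^*$ be the optimal charges of the sampler and the oracle, conditional on attribute $a$. The *regret* is
$$\mathcal E_a(\theta)=L_a(\theta)-L^*_a(\theta)=\min_hE\big[\,|\eta-t|\,1\{h\ne1\{\eta>t\}\}\mid a\big].$$
Apply (5) within attribute $a$, at $t=\sigma(\theta_a(c))$. Either $t=1/2$, or the oracle's false-negative rate at this threshold equals $c$. Consequently the thresholds $\theta_a(c)$ attain $\mathcal R^*(c)$ on a regular arc, and
$$G(c)\ge\sum_a\pi_a\,\frac{\mathcal E_a(\theta_a(c))}{\sigma(\theta_a(c))}. \tag{7}$$
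For $a\in\mathcal B(c)$, differentiating $\gamma_ac=\int_{-\infty}^{\theta_a(c)}\sigma\rho_a$ gives
$$\rho_a(\theta)\,d\theta=w_a(c)\,dc. \tag{8}$$

We also verify the remark after Definition 2. If $m_a<0$, then $\rho_a(-v)>\rho_a(v)$ for $v>0$. Since $\sigma(-v)=1-\sigma(v)$, the false-negative rate at threshold $0$ exceeds the false-positive rate. The regularity conditions therefore hold for all $c$ strictly between the largest equal-error rate and the largest false-negative rate at $0$. These are the two ends of the frontier.

**Conventions for the two lemmas.** Fix one attribute and drop its subscript. Data on other attributes act as independent randomness. Write $\rho(J)=\int_J\rho$ and
$$\kappa(\theta)=\tfrac12\Gamma\rho(\theta)\sigma'(\theta)I(\theta)^{-p}.$$
Let $T\to\infty$ and $b=T^{-1/(2r+d)}$, so that $T^{-p}=b^{2r}=T^{-1}b^{-d}$. *Negligible* means $O(T^{-l})$ for every $l$.

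For a real even $\chi\in C_c^\infty(\mathbb R^d)$, put $\phi(x)=\sum_j\chi(bj)e^{2\pi ij\cdot x}$. Poisson summation gives, for every $l$,
$$|\phi(x)|=O\big(b^{-d}(1+|x|/b)^{-l}\big), \tag{9}$$
where $|x|$ is distance on the torus.

With $r'=\min(r,1)/2$, the increments of $f$ have standard deviation $O(|x-x'|^{r'})$. By Kolmogorov's criterion, some Hölder norm of $f$ has all moments. So $f$ varies by more than a fixed constant over distances $O(\sqrt b)$ only with negligible probability.

### D.2 A Local Lower Bound

**Lemma 1.** *Consider samplers of cost $O(T)$ and a bounded open interval $J$. Suppose that $T^{-1}E\#\{i:f(x_i)\in J\}\to Q\rho(J)$. Then*
$$\liminf T^p\int_J\mathcal E(\theta)\sigma'(\theta)\,d\theta\ \ge\ \tfrac12\Gamma\rho(J)\,\big(\inf_J\sigma'\big)^2\,\big(Q\sup_JI\big)^{-p},$$
*where $0^{-p}=\infty$.*

*Proof.* Stop the sampler after $T^2$ queries. By Markov's inequality, this increases the regret by $O(1/T)=o(T^{-p})$.

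**Localization.** Give the final learner a free white-noise observation of $f$ with uniform precision $\sqrt T$. This can only lower the regret. Write $f=f_0+f_1$, where $f_0$ is the posterior mean given the free observation. The field $f_1$ is independent of that observation and has Fourier weights $(\lambda_j^{-1}+\sqrt T)^{-1}$. In particular, $\operatorname{Var}f_1(x)=O(T^{-p/2})$. From now on, $\hat\eta$ also conditions on the free observation.

Fix a compact interval $J_0\subset J$, and let $F=\{f_0(x)\in J_0\}$ for the uniform test point $x$. Then $\Pr(F)\to\rho(J_0)$.

Every $L^l$ norm of $\eta(x)-\sigma(f_0(x))$ is $O(T^{-p/4})$. By Jensen's inequality the same holds for $\hat\eta(x)-\sigma(f_0(x))$. On $F$, both $\eta$ and $\hat\eta$ therefore lie in $\sigma(J)$, except with negligible probability. Integrating $|\eta-t|$ over $t$ between them gives
$$\int_J\mathcal E\sigma'\,d\theta\ge\tfrac12E[1_F(\eta-\hat\eta)^2]-o(T^{-p}). \tag{10}$$

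**The information bound.** The squared Cameron–Martin norm of $\phi$ for the field $f_1$ is
$$\|\phi\|_*^2=\sum_j(\lambda_j^{-1}+\sqrt T)\chi(bj)^2\sim Tb^{-d}\int\frac{|\zeta|^{2r+d}}C\chi^2 .$$
For fixed $x$, write $f_1=Z\phi(\cdot-x)+f_2$, where $Z\sim N(0,\|\phi\|_*^{-2})$ is independent of $f_2$. The derivative in $Z$ of the joint log-density of $Z$ and the transcript is
$$V=-\|\phi\|_*^2Z+\sum_{i\le N}\big(z_i-\Lambda(f(x_i))\big)\phi(x_i-x).$$
Given the past, the selection and stopping rules do not depend on $Z$, so they contribute no term. Given $f$, the summands are martingale differences. Integration by parts in $Z$ and orthogonality yield
$$E[1_F(\eta-\hat\eta)V]=-\phi(0)\,E[1_F\sigma'(f(x))],$$
$$E[1_FV^2]=\Pr(F)\|\phi\|_*^2+E\Big[1_F\sum_{i\le N}I(f(x_i))\,\phi(x_i-x)^2\Big].$$

On $F$, outside a negligible event, every query within $\sqrt b$ of $x$ has $f(x_i)\in J$. By (9) and $N\le T^2$, the terms with $f(x_i)\notin J$ have negligible total expectation. For the other terms, drop $1_F$ and integrate over $x$. They contribute at most
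$$Tb^{-d}\Big(Q\rho(J)\sup_JI\int\chi^2+o(1)\Big).$$

Put $Q'=Q\rho(J)\sup_JI/\rho(J_0)$. Since $b^d\phi(0)\to\int\chi$, Cauchy–Schwarz gives
$$\liminf T^pE[1_F(\eta-\hat\eta)^2]\ge\rho(J_0)\big(\inf_J\sigma'\big)^2\,\frac{(\int\chi)^2}{\int(|\zeta|^{2r+d}/C+Q')\chi^2}.$$
The supremum of the last ratio over $\chi$ is $\int(|\zeta|^{2r+d}/C+Q')^{-1}d\zeta=\Gamma Q'^{-p}$. Let $J_0$ increase to $J$ and use (10). ∎

### D.3 A Local Upper Bound

**Lemma 2.** *Fix a compact interval $J$ and $\tau>0$. For all large $T$ there is a two-round sampler of cost at most $(\rho(J)+\tau)T$ with*
$$\mathcal E(\theta)\le(1+\tau)\kappa(\theta)T^{-p}\qquad\text{for all }\theta\in J.$$
*It also satisfies $\hat\eta(x)\to\eta(x)$ in probability. The regret bound and the convergence hold for the full regular grid of $T$ points as well.*

*Proof.* We may assume that $T^{1/d}$ is an integer, since rounding changes $T$ by a factor $1+o(1)$. All estimates below are uniform in the test point $x$.

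**Step 1: a smoother on the full grid.** Take $0\le\chi\le1$ with $\chi=1$ near $0$. For grid points $x_k$, set $e_k=T^{-1}\phi(x_k-x)$ and $\hat\Lambda=\sum_ke_kz_k$. The grid spacing is $o(b)$. Discrete orthogonality and (9) give, for large $T$ and every $l$,
$$\sum e_k=1,\quad\sum e_k^2\sim b^{2r}\!\int\chi^2,\quad\max|e_k|=O(b^{2r}),\quad\sum|e_k|\Big(1+\frac{|x_k-x|}b\Big)^l=O(1). \tag{11}$$
The multiplier $\sum_ke_ke^{2\pi ij\cdot(x_k-x)}$ equals $\chi(bj)$ when $|j|_\infty<T^{1/d}/2$. It has modulus at most one for every $j$, because at most one alias of $j$ lies in the support of $\chi(b\,\cdot)$.

Let $\tilde f$ be $f$ without its constant Fourier mode. Put $D(x')=f(x')-f(x)$ and $Y=\sum_ke_kD(x_k)$. Both are functions of $\tilde f$. The pair $(Y,\tilde f(x))$ is Gaussian, and the multiplier formula gives
$$\operatorname{Var}Y\sim b^{2r}\int C|\zeta|^{-2r-d}(1-\chi)^2,\qquad\operatorname{Cov}(Y,\tilde f(x))=O(b^{2r}). \tag{12}$$
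The aliased frequencies contribute only $O(T^{-2r/d})=o(b^{2r})$.

**Step 2: linearization.** We claim that
$$\Big\|\sup_{v\in\mathbb R}\Big|\sum_ke_k\Lambda(v+D(x_k))-\Lambda(v)-\Lambda'(v)Y\Big|\Big\|_{L^4}=o(b^r). \tag{13}$$
Let $F_v(s)=\Lambda(v+s)-\Lambda(v)-\Lambda'(v)s$. The expression inside the absolute value is $\sum_ke_kF_v(D(x_k))$. Every derivative of $\Lambda$ is bounded, so $|F_v'(s)|=O(|s|)$ uniformly in $v$.

Split $f$ at frequency $b^{-(1-\alpha)}$, where $\alpha=r'/(2r)$, and write $D=D_{lo}+D_{hi}$ accordingly. In every $L^l$ we have $D_{hi}(x')=O(b^{r-r'/2})$ and $D_{lo}(x')=O(|x'-x|^{r'})$. Also
$$|F_v(D)-F_v(D_{lo})|=O\big(|D_{hi}|(|D_{lo}|+|D_{hi}|)\big).$$
By (11), replacing $D$ with $D_{lo}$ costs $O(b^{r+r'/2}+b^{2r-r'})=o(b^r)$.

The function $g_v=F_v\circ D_{lo}$ is smooth and vanishes at $x$. The smoother reproduces all frequencies $|j|\le c_0/b$ for some $c_0>0$. Hence, for integers $l>d/2$,
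$$\Big|\sum_ke_kg_v(x_k)\Big|\le2\sum_{|j|>c_0/b}|\hat g_v(j)|=O(b^{l-d/2})\,\|\nabla^lg_v\|_{L^2(\mathbb T^d)}.$$
A derivative of $D_{lo}$ of order $i$ is centered Gaussian with standard deviation $O(b^{-(1-\alpha)i})$. By the chain rule and Hölder's inequality, $\sup_v\|\nabla^lg_v\|_{L^2(\mathbb T^d)}$ has $L^4$ norm $O(b^{-(1-\alpha)l})$. Taking $l$ large proves (13).

**Step 3: the regret of the smoother.** Let $Z_v=b^{-r}(\hat\Lambda-\Lambda(v))$ when the responses are generated from the latent function $v+D$.

Given $\tilde f$, the noise in $Z_v$ is a sum of independent centered terms. Its variance is $I(v)\int\chi^2+o_P(1)$, because $I$ is Lipschitz. By (11), it satisfies Lyapunov's condition and has uniformly bounded fourth moment.

Together with (12) and (13), this gives $\sup_vEZ_v^4=O(1)$. It also shows that if $v_T\to\theta$, then $Z_{v_T}/\Lambda'(\theta)$ is asymptotically independent of $\tilde f(x)$ and converges in law to $N(0,\varsigma^2)$, where
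$$\varsigma^2(\theta)=\int\Big(C|\zeta|^{-2r-d}(1-\chi)^2+\frac{\chi^2}{I(\theta)}\Big)d\zeta .$$

Let $\rho^0$ be the density of the constant mode of $f$. It is bounded and continuous, and that mode is independent of $\tilde f$. The classifier $1\{\hat\Lambda>\Lambda(\theta)\}$ has regret
$$\int|\sigma(v)-\sigma(\theta)|\;E\Big[\rho^0(v-\tilde f(x))\,1\big\{1\{\Lambda(v)+b^rZ_v>\Lambda(\theta)\}\ne1\{v>\theta\}\big\}\Big]dv .$$
The range $|v-\theta|>1$ contributes $O(b^{4r})$. Indeed, (13) is uniform in $v$, so $E(\hat\Lambda-\Lambda(f(x)))^4=O(b^{4r})$.

On the remaining range, substitute $v=\theta+b^rs$ and divide by $b^{2r}$. The integrand is dominated by a constant times $|s|\min(1,s^{-4})$. The limit is
$$\rho(\theta)\sigma'(\theta)\int|s|\,\Phi(-|s|/\varsigma)\,ds=\tfrac12\rho(\theta)\sigma'(\theta)\varsigma^2(\theta).$$
The same argument applies along any convergent sequence of thresholds, so the convergence is uniform on $J$.

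Pointwise minimization and smooth approximation give $\inf_\chi\varsigma^2(\theta)=\Gamma I(\theta)^{-p}$. By compactness, finitely many choices of $\chi$ come within a factor $1+\tau/2$ of this infimum throughout $J$. This proves the regret bound for the full grid.

**Step 4: discarding the unneeded queries.** Partition the torus into cubes of side $b_1=1/\lceil b^{-1/2}\rceil$. In the first round, query each center $\lceil T^{1/4}\rceil$ times. This costs $O(T^{3/4})$.

Mark a cube if its mean response is within $2\tau'$ of $\Lambda(J)$. In the second round, query the grid points in marked cubes. For small $\tau'$ and large $T$, each cube is marked with probability at most $\rho(J)+\tau/2$. This gives the cost bound.

Truncate $\hat\Lambda$ to the grid points within distance $b_1$ of $x$. By (9) the change is negligible in $L^4$, so Step 3 still applies. Use this smoother if every cube within $b_1$ of $x$ is marked. Otherwise, compare the first-round mean of the cube containing $x$ with $\Lambda(\theta)$.

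Except with negligible probability, all these nearby first-round means are within $\tau'$ of $\Lambda(f(x))$. If one of the cubes is unmarked, $\Lambda(f(x))$ is then more than $\tau'$ from $\Lambda(J)$, so the fallback rule is correct for every $\theta\in J$. The regret thus exceeds that of Step 3 by a negligible amount.

Finally, both the pilot and the full-grid smoother estimate $\eta(x)$ consistently. The posterior mean does too, because it minimizes squared error. ∎

### D.4 Deriving the Final Bound

Put $T=\delta^{-1/p}$ and $\Theta_a=\{\theta_a(c):c\in\mathcal C,\ a\in\mathcal B(c)\}$. The allocation (1) satisfies
$$\sum_{a\in\mathcal B(c)}u_aQ_a^{-p}=\varepsilon,\qquad\sum_{a\in\mathcal B(c)}w_aQ_a=H^{1+1/p}\varepsilon^{-1/p}. \tag{14}$$
With $\Omega=p^{-1}(H/\varepsilon)^{1+1/p}$, the value $Q_a$ minimizes $\Omega u_aQ^{-p}+w_aQ$ over $Q>0$. All these functions are bounded and piecewise continuous.

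**Lower bound.** Take samplers with $G\le T^{-p}\varepsilon$ whose costs satisfy $n/T\to\bar n<\infty$ along a subsequence. Multiply (7) by $T^p\Omega$ and integrate over $\mathcal C$. By (8),
$$\int_{\mathcal C}\Omega\varepsilon\,dc\ \ge\ \sum_aT^p\int_{\Theta_a}\frac{\pi_a\Omega\rho_a}{\gamma_a}\,\mathcal E_a\,d\theta ,$$
where $\Omega$ is evaluated at the level $c$ with $\theta_a(c)=\theta$.

Partition each $\Theta_a$, up to endpoints, into finitely many open intervals. Pass to a subsequence along which the normalized query count of each interval converges. These limits sum to at most $\bar n$. Apply Lemma 1 on each interval, add the counts, and refine the partitions. The Riemann sums give
$$\int_{\mathcal C}\Omega\varepsilon+\bar n\ \ge\ \sum_a\int_{\Theta_a}\min_{Q>0}\Big\{\frac{\pi_a\Omega\rho_a}{\gamma_a}\kappa_aQ^{-p}+\rho_aQ\Big\}d\theta=\int_{\mathcal C}\sum_{a\in\mathcal B(c)}\min_{Q>0}\{\Omega u_aQ^{-p}+w_aQ\}\,dc .$$
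By (14), the right side is $\int\Omega\varepsilon+\int H^{1+1/p}\varepsilon^{-1/p}$. This is the lower bound. Only queries with $f(x_i)\in\Theta_{a(x_i)}$ were counted.

**Upper bound.** Fix $\tau>0$, and regard $Q_a$ as a function on $\Theta_a$. Slightly enlarge the intervals of an upper Riemann sum. This gives finitely many compact intervals $J_k$ and constants $Q^{(k)}$ with
$$\sum_kQ^{(k)}\rho_a(J_k)\le\int_{\Theta_a}Q_a\rho_a+\tau .$$
Each $\theta\in\Theta_a$ has a neighborhood of fixed radius inside some $J_k$ with $Q^{(k)}\ge Q_a(\theta)$. To serve the levels with $a\notin\mathcal B(c)$, add an interval $J_0$ around $0$ with $Q^{(0)}=\tau^{-1/p}$, so short that $Q^{(0)}\rho_a(J_0)\le\tau$.

Run the samplers of Lemma 2 in parallel, with parameter $Q^{(k)}T$ on $J_k$ and sufficiently small tolerances. Pool their data, which can only lower the regrets. By (8) and (14), the total cost is at most
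$$T\Big(\int_{\mathcal C}H^{1+1/p}\varepsilon^{-1/p}+O(\tau)\Big).$$

At level $c$ and attribute $a$, threshold $\hat\eta$ at $1/2$ if that gives a false-negative rate of at most $c$. Otherwise lower the threshold, randomizing at ties, until this rate equals $c$. Call the resulting threshold $\sigma(\hat\theta_a)$.

We have $\hat\eta\to\eta$ in probability, and the oracle's error rates are continuous and strictly monotone in the threshold. So $\hat\theta_a\to\theta_a(c)$ uniformly on $\mathcal C$. By regularity, the negative groups meet their constraints for large $T$.

Apply (5) at $\hat\theta_a$, both to this classifier and to the oracle classifier for level $c$. The first has charge $L_a(\hat\theta_a)$, and the second has charge at least $L_a^*(\hat\theta_a)$. The false-negative term is no larger for the second than for the first. Therefore
$$G(c)\le\sum_a\pi_a\frac{\mathcal E_a(\hat\theta_a)}{\sigma(\hat\theta_a)}\le T^{-p}\big(\varepsilon(c)+O(\tau)+o(1)\big), \tag{15}$$
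uniformly on $\mathcal C$. Increase $T$ by a factor $1+O(\tau)$ and let $\tau\to0$. ∎

## E Proof of Corollary 2

With one attribute and $\varepsilon=u_a$, the integrand in Theorem 2 is $w_a$. By (8) and the count leading to (6), its integral is $S$.

**(I)** The design objective is convex and translation invariant, so the uniform design minimizes it. Its posterior variance is $s_q=\sum_j(\lambda_j^{-1}+q)^{-1}\sim\Gamma q^{-p}$. The oracle has predictive variance $1$. By (2) and Gaussian convolution, the regret of the uniform design is
$$\frac{\varphi(\theta)}2\int_1^{1+s_q}\rho_{x,u}(\theta)\frac{du}u\sim\kappa(\theta)q^{-p},$$
uniformly on compact sets. By (7), its gap is at least $(1-o(1))u_a(c)q^{-p}$. Theorem 2 then supplies a matching sampler of cost at most $(S+o(1))q$.

For large $q$, the benchmark's frontier over $\mathcal C$ is an arc whose extents converge to those of the oracle. Corollary 1 gives the reverse inequality.

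**(II)** By Lemma 2 and the first inequality in (15), the grid has gap at most $(1+o(1))u_a(c)q^{-p}$. A matching sampler has no larger gap, so Theorem 2 applies.

**(III)** The first limit is Theorem 2 with $\varepsilon\equiv1$. For the second, cover $\mathcal C$ by finitely many short regular arcs, and apply the first limit to each one. The integrals of $H^{1+1/p}$ over these arcs tend to zero uniformly with their length. ∎
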